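\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}

\title{Multiterminal Source Coding by Rounded Clocks:\\
A Short Proof of the Unified Coding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jana's unified coding theorem gives an infinite order description of the
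achievable region for any number of noncooperating encoders and one decoder.
The sources are memoryless with finite alphabets. Some are decoded losslessly
and the others under bounded single-letter distortion criteria, and side
information may be coded, uncoded, of both kinds or absent. We give a short,
self-contained proof of this theorem. Each encoder chooses its description by
a race among exponential clocks and transmits the winner's clock, rounded. The
decoder outputs the most probable tuple of descriptions that fits these
readings. The winners have exactly the prescribed joint distribution, and
rounded clocks collide no more often than random bin indices do. Hence one
union bound reaches the whole region. No covering, Markov or matching lemma is
used, and there is no separate binning stage and no time sharing.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In \cite{Jana}, Jana placed twelve source coding problems under one theorem.
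They extend the problems of Slepian--Wolf \cite{SW}, Wyner \cite{Wyner},
Ahlswede--K\"orner \cite{AK}, Wyner--Ziv \cite{WZ} and Berger--Yeung \cite{BY}
to any number of separate encoders, for finite memoryless sources, bounded
single-letter distortion criteria and a single decoder. The difficult half of
the theorem is its inner bound, which rests on a many-encoder form of the
bound of Berger \cite{Berger} and Tung \cite{Tung}; see also Han--Kobayashi
\cite{HK}. Jana obtains it from a Wyner--Ziv lemma, repeated use of the Markov
lemma, an enumeration of the corner points of the rate region, and time
sharing. In this paper we prove the same theorem from one elementary lemma on
exponential random variables, the weak law of large numbers and Fano's
inequality.

Several proofs of the Berger--Tung bound already avoid the Markov lemma.
Song--Cuff--Poor \cite{SCP} use soft covering. Yassaee--Aref--Gohari
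\cite{OSRB} give every sequence two bin indices, and combine the Slepian--Wolf
theorem with a total variation estimate for the distribution of the indices.
Muramatsu \cite{Mur} treats a much wider class of problems by a related
construction. The shortest arguments known to us are those of
Yassaee--Aref--Gohari \cite{YAG} and Li--Anantharam \cite{LA}, both written
for two encoders. The first combines a random codebook, a random binning and
randomized encoding and decoding rules through Jensen's inequality. The second
is the closest to ours. There the encoders select descriptions by the Poisson
functional representation of Li--El Gamal \cite{LEG}, a race among random
clocks, and the decoder runs races of its own. Matching lemmas then control
how the encoder's winner fares in the decoder's race. Liu--Li \cite{LL} extend
this method to networks by a further lemma on refining distributions.

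We keep the encoder's race and change the message: the encoder sends
\emph{the rounded value of the winning clock}. A winning clock is small, so
the message is short. A losing clock has conditional density at most one, so
it rarely gives the same reading. One table of clocks per encoder thus does
the work of both the codebook and the bins. The decoder is an ordinary
maximum probability decoder, and there is no second race to compare with the
first. What remains is the union bound of lossless coding, which is the same
for every number of encoders and at every point of the region.

The race and its conditional distribution are standard \cite{Mad,LEG,Yeh}.
The union bound follows Cover's proof \cite{Cover75} of the Slepian--Wolf
theorem, and the entropy form of the rate constraints appears in
\cite{OSRB,Mur}. Braverman--Rao \cite{BR} and Phan--Khisti \cite{PK} transmit
the coarse position of a selected sample, together with a separate hash. Our
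contribution is to use the rounded clock as the entire message, which we have
not seen done before, and the proof that results. For the outer bound we take
the auxiliary variables of \cite{Jana} and replace its interposed
Slepian--Wolf codes by a direct entropy estimate.

Sec.~\ref{sec:prob} sets up the problems and Sec.~\ref{sec:results} states the
theorem. Sec.~\ref{sec:funda} contains the coding argument, from which the
theorem is deduced in Sec.~\ref{sec:proof}. Sec.~\ref{sec:concl} concludes.

\section{Multiterminal Problems}
\label{sec:prob}

\subsection{Notation}

Alphabets are finite and are written in script letters. Logarithms are to
base $2$, and $I_k=\{1,\dots,k\}$. For a family $X=(X_i)$ and an index set
$A$, we write $X_A=(X_i)_{i\in A}$. Rates are an exception:
$R_A=\sum_{i\in A}R_i$. The symbol $A^c$ denotes the complement of $A$ in the
set of all encoders. A superscript $n$ on a random variable denotes $n$
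independent copies.

\subsection{Source Coding with Side Information}

Let $(X,W,S)$ have an arbitrary joint distribution. Here
$X=(X_1,\dots,X_M)$ are the sources, $W=(W_1,\dots,W_K)$ is side information
that must be encoded, and $S$ is side information seen by the decoder. We
allow $K=0$. The encoders of $W$ are indexed by $P=I_{M+K}\setminus I_M$. For
block length $n$, abbreviate the observations of the encoders and the decoder
by
\[
Y_m=X_m^n\quad(m\in I_M),\qquad Y_{M+j}=W_j^n\quad(j\in I_K),\qquad V=S^n .
\]
A code of length $n$ consists of messages $U_m=f_m(Y_m)\in\Ucal_m$,
$m\in I_{M+K}$, and a reconstruction $\hat X^n=g(U,V)\in\Xcal^n$.

Fix $J\subseteq I_M$, put $J'=I_M\setminus J$, and let
$d_l:\Xcal_{J'}^2\to[0,d_{\max}]$, $l\in I_L$, be distortion criteria. Write
$d_{ln}$ for the sum of $d_l$ over $n$ letters. The achievable region $\Acal$
consists of the pairs $(R,D)\in\mathbb{R}^{M+K}\times\mathbb{R}^L$ such that,
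for every $\e>0$, some code satisfies
\begin{align}
\tfrac1n\log|\Ucal_m|&\le R_m+\e, \qquad m\in I_{M+K},\label{eq:rate}\\
\Pr\{\hat X_J^n\ne X_J^n\}&\le\e,\label{eq:lossless}\\
\tfrac1n\E\, d_{ln}(X_{J'}^n,\hat X_{J'}^n)&\le D_l+\e,\qquad l\in I_L.
\label{eq:dist}
\end{align}
One may ask for such a code at some length or at all large lengths. Our proof
covers both readings, since the inner bound supplies all large lengths and the
outer bound uses only one. Under either reading, $\Acal$ is closed by
definition.

\subsection{Summary}
\label{sec:summary}

The problem above is called `TPC' in \cite{Jana}. Taking $J=I_M$ and $L=0$
gives lossless coding (`LPC'), and taking $J=\emptyset$ gives coding under
distortion criteria (`DPC'). In each of the three, the letter `P' is dropped
when $K=0$ and the letter `C' when $S$ is constant. These are the twelve
problems.

\section{Unified Coding Theorem}
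\label{sec:results}

\begin{theorem}[{Jana \cite[Theorem 3.1]{Jana}}]
\label{th:main}
For finite memoryless sources and bounded single-letter distortion criteria as
in Sec.~\ref{sec:prob}, and for all $M$, $K$, $L$ and $J$,
\[
\Acal=\overline{\Acal^*},\qquad\text{where }\
\Acal^*=\bigcup_{n\ge1}\Acal_n^* .
\]
\end{theorem}

The bar denotes closure, and $\Acal_n^*$ is defined as follows. A pair $(R,D)$
lies in $\Acal_n^*$ if there are finite-valued $Z=(Z_1,\dots,Z_{M+K})$ with
\begin{equation}
\label{eq:law}
(Y,Z,V)\sim p(y,v)\prod_{m}q_m(z_m|y_m),\qquad Z_m=Y_m\quad(m\in J),
\end{equation}
and a mapping $\psi$ into $\Xcal_{J'}^n$, such that
\begin{align}
I(Y_A;Z_A|Z_{A^c},V)&\le nR_A,\qquad \emptyset\ne A\subseteq I_M,
\label{eq:src}\\
I(Y_A;Z_A|Z_{P\setminus A},V)&\le nR_A,\qquad \emptyset\ne A\subseteq P,
\label{eq:help}\\
\E\, d_{ln}(X_{J'}^n,\psi(Z,V))&\le nD_l,\qquad l\in I_L.\label{eq:D}
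\end{align}
These are conditions (3.1)--(3.4) of \cite{Jana}, with the expectation in the
distortion constraint written out. The regions given there for the other
eleven problems arise from the substitutions of Sec.~\ref{sec:summary}, so
Theorem~\ref{th:main} covers all twelve.

\section{Fundamental Principle}
\label{sec:funda}

\subsection{Statement}

In this section $Y=(Y_1,\dots,Y_k)$, $Z=(Z_1,\dots,Z_k)$ and $V$ are any
finite-valued random variables with distribution
$p(y,v)\prod_{i}q_i(z_i|y_i)$. Boldface denotes a block of $t$ independent
copies, as in $\bY=Y^t$. We also use $p$ and $q_i$ for the distributions of
blocks, and $p$ for all marginal and conditional distributions.

\begin{theorem}
\label{th:funda}
Suppose that
\begin{equation}
\label{eq:BT}
I(Y_A;Z_A|Z_{A^c},V)\le R'_A,\qquad\emptyset\ne A\subseteq I_k,
\end{equation}
and let $\eta>0$. For all large $t$ and every set
$\Gcal\subseteq\Ycal^t\times\Zcal^t\times\Vcal^t$, there are encoders
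$f_i:\Ycal_i^t\to\Ucal_i$ with $\log|\Ucal_i|\le t(R'_i+\eta)$, and a decoder
$\hat\bZ=g(f_1(\bY_1),\dots,f_k(\bY_k),\bV)$, such that
\begin{equation}
\label{eq:G}
\Pr\{(\bY,\hat\bZ,\bV)\notin\Gcal\}\le\Pr\{(\bY,\bZ,\bV)\notin\Gcal\}+\eta .
\end{equation}
\end{theorem}

With $\Gcal$ a strongly typical set, this gives the fundamental principle of
\cite[Theorem 4.1]{Jana}. We shall instead let $\Gcal$ express the decoding
requirements directly.

\subsection{Necessary Ingredients}

Put $h_i=H(Z_i|Y_i)$ and $h_A=\sum_{i\in A}h_i$. For disjoint $A$ and $B$, the
conditional distribution of $Z_A$ given $(Y_A,Z_B,V)$ is $\prod_{i\in A}q_i$.
Hence
\begin{equation}
\label{eq:entropy}
I(Y_A;Z_A|Z_B,V)=H(Z_A|Z_B,V)-h_A .
\end{equation}
The only other ingredient concerns a single race.

\begin{lemma}
\label{le:race}
Let $q$ be a distribution on a finite set, and let $N>0$. Give the elements
$z$ of the set independent exponential clocks $T(z)$ of mean one, and readings
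$b(z)=\lfloor NT(z)\rfloor$. Let the winner $Z^*$ minimize $T(z)/q(z)$ over
the support of $q$. Then, for $q(z)>0$ and $z'\ne z$,
\begin{enumerate}
\item[(a)] $\Pr\{Z^*=z\}=q(z)$;
\item[(b)] $\E[\,b(z)\mid Z^*=z\,]\le Nq(z)$;
\item[(c)] $\Pr\{b(z')=b(z)\mid Z^*=z\}\le 1/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Ties have probability zero. Given $T(z)=s$, the element $z$ wins when
$T(w)>sq(w)/q(z)$ for all $w\ne z$. Therefore
\[
\Pr\{Z^*=z,\ T(z)\in ds\}=e^{-s}\prod_{w\ne z}e^{-sq(w)/q(z)}\,ds
=e^{-s/q(z)}\,ds .
\]
Integration gives (a). It also shows that $T(z)$ has conditional mean $q(z)$
given $Z^*=z$, which gives (b). Given $Z^*=z$ and $T(z)=s$, the clock $T(z')$
is exponential conditioned to exceed a constant, so its density is at most
one. The event $b(z')=b(z)$ confines it to a fixed interval of length $1/N$.
This gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{th:funda}}

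Let $\gamma=\eta/5$, and set
\[
N_i=2^{t(R'_i+h_i+2\gamma)},\qquad C_i=2^{t(R'_i+4\gamma)},\qquad
\Ucal_i=\{0,1,\dots,\lfloor C_i\rfloor\}.
\]
Since $R'_i\ge0$ by \eqref{eq:BT}, we have
$|\Ucal_i|\le2C_i\le2^{t(R'_i+\eta)}$ once $t\gamma\ge1$.

\medskip\noindent\textbf{The code.}
For each $i$ and each $\bz_i\in\Zcal_i^t$, draw an exponential clock
$T_i(\bz_i)$ of mean one, independently of the other clocks and of
$(\bY,\bV)$. Let $b_i(\bz_i)=\lfloor N_iT_i(\bz_i)\rfloor$ be its reading. All
ties below are broken by a fixed order.
\begin{itemize}
\item Encoder $i$ finds the winner $\bZ_i$ of the race for the distribution
$q_i(\cdot|\bY_i)$. It sends $U_i=b_i(\bZ_i)$ if this is at most $C_i$, and
$U_i=0$ otherwise.
\item Among the tuples $\bz'$ with $b_i(\bz'_i)=U_i$ for all $i$, the decoder
outputs one that maximizes $p(\bz',\bV)$. If there is no such tuple, it
outputs a fixed one.
\end{itemize}
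The races use independent clocks, so by Lemma~\ref{le:race}(a) the triple
$(\bY,\bZ,\bV)$ has exactly the distribution of $(Y^t,Z^t,V^t)$. This
justifies calling the winners $\bZ$.

\medskip\noindent\textbf{The error probability.}
Condition on a value $(\by,\bz,\bv)$ of positive probability. This fixes
$(\bY,\bV)$ and imposes one condition on each encoder's clocks, namely that
$\bz_i$ wins the race for $q_i(\cdot|\by_i)$. The $k$ tables of clocks thus
remain independent, and Lemma~\ref{le:race} applies to each.

By (b) and Markov's inequality, $b_i(\bz_i)>C_i$ has probability at most
$N_iq_i(\bz_i|\by_i)/C_i$. If this happens for no $i$, then $\bz$ fits the
messages. An error then requires a \emph{rival}, that is, a tuple $\bz'\ne\bz$
with $p(\bz',\bv)\ge p(\bz,\bv)$, to have the same readings as $\bz$. Consider
the rivals that differ from $\bz$ in exactly the components $A$. Their
probabilities $p(\bz',\bv)$ sum to at most $p(\bz_{A^c},\bv)$, so they number
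at most $1/p(\bz_A|\bz_{A^c},\bv)$. By (c) and independence, each has the same
readings as $\bz$ with probability at most $\prod_{i\in A}N_i^{-1}$. Hence
\begin{equation}
\label{eq:union}
\Pr\{\hat\bZ\ne\bZ\mid\by,\bz,\bv\}\le
\sum_{i=1}^k\frac{N_i\,q_i(\bz_i|\by_i)}{C_i}
+\sum_{\emptyset\ne A\subseteq I_k}
\frac{1}{p(\bz_A|\bz_{A^c},\bv)\prod_{i\in A}N_i}.
\end{equation}

By \eqref{eq:BT} and \eqref{eq:entropy}, $H(Z_A|Z_{A^c},V)\le R'_A+h_A$. The
weak law of large numbers therefore shows that, with probability tending to
one as $t\to\infty$,
\[
q_i(\bZ_i|\bY_i)\le2^{-t(h_i-\gamma)}
\quad\text{and}\quad
p(\bZ_A|\bZ_{A^c},\bV)\ge2^{-t(R'_A+h_A+\gamma)}
\]
for all $i$ and $A$. For such values, each of the $k+2^k-1$ terms in
\eqref{eq:union} is at most $2^{-t\gamma}$. Thus $\Pr\{\hat\bZ\ne\bZ\}\le\eta$
for all large $t$, and \eqref{eq:G} holds on average over the clocks. The
clocks are independent of $(\bY,\bV)$, so some fixed value of them gives a
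deterministic code satisfying \eqref{eq:G}. \qed

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

We return to the notation of Secs.~\ref{sec:prob} and \ref{sec:results}.

\subsection{Inner Bound $\Acal\supseteq\overline{\Acal^*}$}

Since $\Acal$ is closed, it suffices to achieve each $(R,D)\in\Acal_n^*$. Take
$Z$ and $\psi$ as in \eqref{eq:law}--\eqref{eq:D}, and note that $R$ and $D$
are nonnegative. We apply Theorem~\ref{th:funda} once, to all $k=M+K$
encoders, with $R'=nR$.

To check \eqref{eq:BT}, split $A$ into $A_1=A\cap I_M$ and $A_2=A\cap P$. By
the chain rule, and because $P\setminus A_2\subseteq A^c$,
\[
H(Z_A|Z_{A^c},V)\le
H(Z_{A_2}|Z_{P\setminus A_2},V)+H(Z_{A_1}|Z_{A_1^c},V).
\]
Subtract $h_A=h_{A_2}+h_{A_1}$ and use \eqref{eq:entropy}. The left side
becomes $I(Y_A;Z_A|Z_{A^c},V)$. By \eqref{eq:help} and \eqref{eq:src}, the
right side becomes at most $nR_{A_2}+nR_{A_1}=nR_A$, as required.

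Fix $\eta>0$. Let $\Gcal$ be the set of triples $(\by,\bz,\bv)$ with
$\bz_J=\by_J$ and
\[
\frac1{nt}\sum_{j=1}^t d_{ln}\bigl(y_{J'}(j),\psi(z(j),v(j))\bigr)
\le D_l+\eta,\qquad l\in I_L,
\]
where $j$ indexes the $t$ copies. By \eqref{eq:law}, \eqref{eq:D} and the weak
law of large numbers, $\Pr\{(\bY,\bZ,\bV)\notin\Gcal\}\le\eta$ for all large
$t$. Take the code of Theorem~\ref{th:funda}, and reconstruct the $j$th block
of $n$ source letters by $\hat Z_J(j)$ and $\psi(\hat Z(j),V(j))$. This is a
code of length $nt$ with rates at most $R_m+\eta$. The triple
$(\bY,\hat\bZ,\bV)$ lies outside $\Gcal$ with probability at most $2\eta$.
Hence the sources in $J$ are decoded with error probability at most $2\eta$,
and the $l$th expected distortion per letter is at most
$D_l+\eta+2\eta d_{\max}$.

For a length $nt+r$ with $0<r<n$, let each source encoder append its last $r$
letters uncoded. The extra bits and the extra total distortion are bounded
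independently of $t$. As $\eta$ is arbitrary,
\eqref{eq:rate}--\eqref{eq:dist} can be met for every $\e>0$ at all large
lengths. \qed

\subsection{Outer Bound $\Acal\subseteq\overline{\Acal^*}$}

Let $(R,D)\in\Acal$ and $0<\e\le1/2$, and take a code of some length $n$
satisfying \eqref{eq:rate}--\eqref{eq:dist}. With $H_b$ the binary entropy
function, Fano's inequality \cite{CT} and \eqref{eq:lossless} give
\[
H(X_J^n|U,V)\le H_b(\e)+\e n\log|\Xcal_J|\le n\delta,
\qquad\text{where }\ \delta=H_b(\e)+\e\log|\Xcal_J| .
\]
Set $Z_m=Y_m$ for $m\in J$ and $Z_m=U_m$ otherwise. Then \eqref{eq:law} holds.
Each $U_m$ is a function of $Z_m$, and $Z$ is a function of $(X_J^n,U)$. Hence,
for nonempty $A\subseteq I_M$,
\begin{align*}
I(Y_A;Z_A|Z_{A^c},V)&\le H(Z_A|Z_{A^c},V)
\le H(U_A)+H(Z_A|U_A,Z_{A^c},V)\\
&\le H(U_A)+H(X_J^n|U,V)\le n(R_A+|A|\e+\delta).
\end{align*}
For nonempty $A\subseteq P$,
\[
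I(Y_A;Z_A|Z_{P\setminus A},V)\le H(U_A)\le n(R_A+|A|\e).
\]
Finally, the reconstruction $\hat X_{J'}^n$ is a function $\psi(Z,V)$, and its
distortions obey \eqref{eq:dist}. So adding $\e+\delta$ to every coordinate of
$(R,D)$ gives a point of $\Acal_n^*\subseteq\Acal^*$. The shift does not depend
on $n$ and tends to zero with $\e$. Therefore
$(R,D)\in\overline{\Acal^*}$. \qed

\section{Conclusion}
\label{sec:concl}

We have proved the unified coding theorem for finite memoryless sources and
one decoder by sending rounded clocks. The three parts of Lemma~\ref{le:race}
do the work usually assigned to the Markov lemma, the covering lemma and
random binning, respectively. Since all descriptions are decoded together,
each rate constraint in \eqref{eq:BT} corresponds to one term of
\eqref{eq:union}, and the shape of the rate region never has to be examined.
The region itself is that of \cite{Jana}. It remains an infinite order
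description, and we make no claim about reducing it to a single letter.

\end{document}
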